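# Attention Learning on Unbounded Inputs: How Many Attention Steps Does a Language Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

One gradient step on the attention weights, placed between two phases of output training, teaches a shallow transformer to detect a hidden symbol (Han and Ghoshdastidar, 2026). We determine how far this mechanism reaches. The regular languages that the architecture expresses are the Boolean combinations of occurrence languages. To each such language on $k$ hidden symbols we attach an integer $r\le k$, its *discovery depth*. We prove that, over a large alphabet of size $d$, the language needs exactly $r$ attention steps.

For all but finitely many values of the length parameter, alternating gradient descent with $r$ attention steps learns the language. It uses a number of heads independent of $d$, needs only $\mathrm{polylog}(d)$ samples, and is then correct on every word up to superpolynomial length. With $r-1$ attention updates, every method based on gradients of limited precision has constant risk, even with polynomially many heads and unlimited output training. Monotone languages have depth one, a three-symbol language has depth two, and every depth occurs. We also show that frozen attention needs $\Theta(d)$ heads for the occurrence language, with no constraint on the output weights.

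## 1 Introduction

*Which languages does a transformer learn by gradient descent? How often must its attention change along the way?* Much is known about the languages that transformers can express (Strobl et al., 2024), whereas training guarantees have mostly been proved one language at a time. For feedforward networks, a productive simplification is to learn the features in one large step and then fit the output layer (Ba et al., 2022; Shi et al., 2023).

Han and Ghoshdastidar (2026) proposed a counterpart for transformers: train the output, take one attention step, and train the output again. They proved that this plan learns the occurrence language $\Sigma^*s\Sigma^*$ from words of geometric length. They suggested it as a general model of transformer training, although it fell short of joint training on the conjunction of two occurrence languages in their experiments. They left open which languages are learnable.

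**Contributions.** We answer this question for the regular languages that their architecture expresses, when the number of relevant symbols is fixed and the alphabet is large.

*The exact number of attention steps.* We define the discovery depth $r(F)$ from the truth table $F$ of the language. Theorem 3 shows that gradient descent (GD) learns the language with $r(F)$ attention steps. Theorem 2 shows that no learner with the same gradient precision can use fewer. Every depth occurs (Proposition 2), so no fixed number of attention steps describes what this model can learn.

*A tight bound for frozen attention.* Theorem 1 shows that output-only training needs $\Omega(d)$ heads. The previous bound was $\Omega(\sqrt d)$ under a norm constraint, whose removal was left open.

*Samples, heads and the order of training.* Corollary 1 reduces the number of samples from $O(d\ln d)$ for one language to $\mathrm{polylog}(d)$ for the whole class. Corollary 2 shows that three phases learn conjunctions and all other monotone languages. It also shows that attention-first training succeeds on them with constantly many heads, if the bias starts at the mean label.

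**Relation to prior work.** Training dynamics have been analyzed for word co-occurrence (Yang et al., 2024), even pairs and parity (Huang et al., 2025), and AND/OR with intermediate supervision (Hu et al., 2025). Snell et al. (2021) explain how output weights guide attention, and observe that extra heads help by supplying a good initialization. Hsu (2026) and Rajaraman et al. (2026) bound the number of heads needed to express Boolean functions. Theorem 1 concerns a different quantity, since its attention is fixed before the target is known.

Discovery depth is modeled on the staircase property (Abbe et al., 2022), and especially on the result of Dandi et al. (2024) that each large step of a two-layer network on Gaussian data climbs one stair. Some targets have no staircase in those settings. Here every language has one, because random length makes the data a mixture of biased product distributions. The underlying fact about Boolean functions is due to Arpe and Mossel (2008), who also obtain finitely many exceptional biases. Biased inputs are known to help feedforward networks (Abbe et al., 2023; Cornacchia et al., 2025).

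Our lower bound on steps uses a tolerance in the sense of Kearns (1998), and compares training with a run on uninformative labels, as in Abbe and Sandon (2020). Theorem 1 uses a polynomial dimension count in the tradition of Smolensky (1987).

## 2 Problem Formulation

**Languages and training data.** Let $\Sigma=[d]$, and let $C_i(w)$ count the occurrences of $i$ in $w$. Fix $k\ge1$ and a function $F:\{0,1\}^k\to\{\pm1\}$ that depends on all its variables. An unknown injection $\sigma:[k]\to[d]$ places the hidden symbols. The label is
$$y(w)=F(x),\qquad x_s=\mathbf 1\{C_{\sigma(s)}(w)>0\}.$$
The case $F(x)=2x_1-1$ is the occurrence language.

Symbols are i.i.d. uniform, and the length is geometric on $\{0,1,\dots\}$ with mean $d\lambda_d$. Equivalently, draw $\Lambda$ exponential with mean $\lambda_d$; given $\Lambda$, the counts are i.i.d. Poisson$(\Lambda)$. Given $\Lambda$, the bits $x_s$ are therefore independent with mean $p=1-e^{-\Lambda}$.

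We let $d\to\infty$ with $\lambda_d\to\lambda\in(0,\infty)$, and all results are for sufficiently large $d$. Han and Ghoshdastidar use $\lambda_d=1-2/d$ and exclude the empty word. We keep this word, which has probability $O(1/d)$.

**Shallow transformer architecture.** We use their multi-head model, with a trainable bias:
$$f(w)=b+\sum_{h=1}^H\langle\beta^h,\gamma^h(w)\rangle,\qquad \gamma_i^h(w)=\frac{C_i(w)e^{\alpha_i^h}}{\sum_l C_l(w)e^{\alpha_l^h}}. \tag{1}$$
On the empty word, $\gamma^h=0$. The attention weights are $\mathcal A=(\alpha^h)_h$, and the output weights are $\mathcal B=(b,(\beta^h)_h)$.

**Loss and expressivity.** The risk is $\mathcal L_\sigma(\mathcal A,\mathcal B)=\frac12\mathbb E(f-y)^2$. Our class of languages is dictated by the architecture.

**Proposition 1 (Expressible regular languages).** *For a regular language $L$, the following are equivalent.*

1. *For every $n$, some model (1) has the correct sign on all nonempty words of length at most $n$.*
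2. *Membership of a nonempty word in $L$ depends only on the set of symbols that it contains.*

**Discovery depth.** Identify $F$ with its multilinear polynomial. Let $U\subseteq[k]$. Call $s\notin U$ *visible from $U$* if, for some $a\in\{0,1\}^U$, the polynomial
$$p\mapsto \partial_sF(a,p,\dots,p)$$
is not identically zero. Here the variables in $U$ are set to $a$ and all others to $p$. Define
$$U_0=\emptyset,\qquad U_{j+1}=U_j\cup\{s: s\text{ is visible from }U_j\},\qquad r(F)=\min\{j:U_j=[k]\}.$$

For example, take the multiplexer $F=2(x_1x_2+(1-x_1)x_3)-1$. On the diagonal, its three partial derivatives are $0$, $2p$ and $2(1-p)$. Symbol 1 becomes visible once symbols 2 and 3 are known, so $r(F)=2$.

For $s\notin V$, define the *score*
$$\phi_s(V)=\mathbb E\big[\mathbf 1\{x_V=0\}\,\big(F(x^{s\to1})-F(x)\big)\big], \tag{2}$$
where $x^{s\to1}$ has bit $s$ set to 1 and $\Lambda$ has mean $\lambda$. The score is the expected effect of inserting $s$, counted on words that avoid $V$. Call $\lambda$ *admissible* for $F$ if, for every $j$ and $s\in U_{j+1}\setminus U_j$, some $V\subseteq U_j$ has $\phi_s(V)\ne0$.

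**Proposition 2 (Depth is finite, and every depth occurs).**

1. *Every $F$ has $r(F)\le k$.*
2. *All but at most $k(k-1)$ values of $\lambda$ are admissible for $F$. A transcendental $\lambda$ is admissible for every $F$.*
3. *Every monotone $F$ has depth one. For every $r\ge1$, some $F_r$ on $2r$ variables has depth $r$. Every $\lambda$ is admissible for these functions and for the multiplexer.*

**Training.** A gradient estimate is *$\tau$-accurate* if its error is at most $\tau$ in each output coordinate, and at most $\tau\|\beta^h\|_\infty$ in each coordinate of $\alpha^h$.

An *$R$-step learner* may be randomized and may know everything except $\sigma$. It chooses any initial attention $\mathcal A^0$. For $j=0,\dots,R-1$, it requests the gradients of both layers at $(\mathcal A^j,\mathcal B)$, for any finite number of adaptively chosen $\mathcal B$. It then sets $\mathcal A^{j+1}$ to any function of what it has seen. This covers all step sizes, momentum, adaptive optimizers, and all parameterizations of $\mathcal A$ by keys and queries.

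## 3 Failure of Training with Too Few Attention Steps

We first show that fixed attention serves only $O(H)$ choices of a hidden symbol, however large the output weights are.

**Theorem 1 (Frozen attention needs linearly many heads).** *There is $c=c(k,\lambda)>0$ with the following property. Fix any $\mathcal A\in\mathbb R^{d\times H}$, any $s\in[k]$, and the values of $\sigma$ outside $s$. At most $1600H$ choices of $\sigma(s)$ satisfy*
$$\inf_{\mathcal B}\mathcal L_\sigma(\mathcal A,\mathcal B)<c.$$

For the occurrence language, $d$ heads suffice, one per symbol. Output-only training therefore needs $\Theta(d)$ heads. The bound also holds if the empty word is excluded: one can fit that word with $b$ and compensate on all other words by shifting $\beta^1$.

**Theorem 2 (Fewer than $r(F)$ attention steps fail).** *There is $C=C(k,\lambda)$ such that the following holds whenever*
$$R<r(F),\qquad \frac{CH^2\ln d}{d^2}\le\tau\le1 .$$
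*For every $R$-step learner there is a $\tau$-accurate gradient oracle such that, for uniformly random $\sigma$, with probability at least $0.9$,*
$$\inf_{\mathcal B}\mathcal L_\sigma(\mathcal A^R,\mathcal B)\ge c .$$
*The conclusion also holds for independent centered Gaussian errors with standard deviations equal to the tolerances, if the learner makes at most $N\ge1$ requests and $\tau\ge C\sqrt N H^{5/2}(\ln d)/d^2$.*

The reason is a separation of scales. A hidden symbol that attention has not found contributes to the gradient at order $1/d$. Two such symbols interact only at order $1/d^2$, up to factors of $H$ and $\ln d$. The first-order term distinguishes exactly the visible symbols from the background. Each update can therefore advance by only one set $U_j$.

## 4 Learning with Alternating Training

Let the heads share their keys, as in multi-query attention (Shazeer, 2019):
$$\alpha_i^h=\langle q_h,K_i\rangle,\qquad q_h,K_i\in\mathbb R^D.$$
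The queries are i.i.d. $\mathcal N(0,I_D)$ and stay fixed. Initialize $K_i=0$, $b=0$, and $\beta_i^h\sim\mathcal N(0,1/d)$ independently. Training has two kinds of phase.

*Output phase:* take $T=\lceil\ln^2d\rceil$ GD steps on $\mathcal B$ with step size $1/(H+1)$.

*Attention step:* take one GD step on the keys with step size $d^{3/2}\ln^2d$, using $\nabla_{K_i}\mathcal L=\sum_hq_h\,\partial\mathcal L/\partial\alpha_i^h$.

The *$R$-step plan* runs an output phase and then, $R$ times, an attention step followed by an output phase. It is an $R$-step learner. Its step sizes do not depend on the language.

**Theorem 3 ($r(F)$ attention steps suffice).** *There is an absolute constant $C$ such that the following holds. Let $\lambda$ be admissible for $F$, let $\delta\in(0,1)$, and fix*
$$R\ge r(F),\qquad D\ge C^k\ln(2/\delta),\qquad H\ge C^kD .$$
*Run the $R$-step plan with any $\tau$-accurate gradients, where $0\le\tau\le d^{-8/5}$. With probability at least $1-\delta-o(1)$ as $d\to\infty$, the trained model has $\mathcal L_\sigma\le1/\ln^2d$ and*
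$$|f(w)-y(w)|\le\frac1{\ln d}\qquad\text{for every word with }|w|\le d^{\sqrt{\ln d}} .$$

**The two bounds match.** Take $\tau=d^{-5/3}$ and an admissible $\lambda$. Plain GD with constantly many heads succeeds with $r(F)$ attention steps. Every learner with up to $d^{1/7}$ heads fails with $r(F)-1$. In particular, at this precision, one-step attention learning captures exactly the languages of depth one, and it fails on the multiplexer.

**The role of each phase.** After $j$ attention steps, head $h$ gives priority to a set $V_h\subseteq U_j$ of discovered symbols. It sees the other symbols only on words that avoid $V_h$. For an undiscovered symbol $i$, the proof shows that, to leading order,
$$-\frac{\partial\mathcal L}{\partial\alpha_i^h}\approx\frac{\beta_i^h}{d}\Big(\phi_i(V_h)+\mathbb E\big[(y-f)\mathbf 1\{x_{V_h}=0\}\big]\Big),$$
where background symbols have score zero. The second term is common to all undiscovered symbols, and the preceding output phase cancels it. This is why attention lags the output in our plan: the next step then moves only the keys of relevant symbols.

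The first scores have a game-theoretic meaning. We have $\lambda\phi_s(\emptyset)=\int_0^1(1-p)^{1/\lambda}\partial_sF(p,\dots,p)\,dp$. By the formula of Owen (1972), this tends to the Shapley value of $s$ as $\lambda\to\infty$.

**Finite samples.** Each symbol of a short word receives a large attention weight, which makes gradients heavy-tailed. Once such words are ignored, very few samples are needed.

**Corollary 1 (Polylogarithmically many samples).** *Theorem 3 remains true if each gradient is averaged over $n=\lceil(\ln d)^{12R+14}\rceil$ fresh words, where words shorter than $d/(\ln d)^{3R+3}$ contribute zero. The plan then uses $O((\ln d)^{12R+16})$ samples.*

**Unshared keys and attention-first training.** At depth one, the logits can be trained directly, as in Han and Ghoshdastidar (2026). This corresponds to $D=H$ and $q_h=e_h$.

**Corollary 2 (Languages of depth one).** *Let $R=r(F)=1$, let $\lambda$ be admissible, and take $q_h=e_h$. Then the conclusions of Theorem 3 and Corollary 1 hold with probability at least*
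$$1-(2^k-1)(1-2^{-k})^H-o(1).$$
*If $b$ is initialized at $\mathbb Ey$, which does not depend on $\sigma$, the first output phase can be omitted.*

For the occurrence language, attention-first training thus succeeds with probability at least $1-2^{-H}-o(1)$. This is consistent with the known impossibility result, which concerns one head and a target chosen after the initialization.

## 5 Discussions

For the languages studied here, a transformer with one attention layer learns what it can express, and discovery depth measures how many attention steps this takes. The results leave three directions open.

**Scope of the bounds.** The results are asymptotic in $d$ for fixed $k$, and the constants are not optimized. The lower bounds concern squared risk. Theorem 2 assumes limited precision and does not cover learners that read exact gradients or raw samples. At depth two or more, Theorem 3 uses shared keys to pass a discovery between heads. We do not know whether GD with unshared keys achieves the same number of steps, or what it achieves at inadmissible $\lambda$.

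**Joint training.** Joint GD makes many small attention updates. It is open whether it discovers the symbols in an order compatible with the sets $U_j$.

**Languages that depend on order.** By Proposition 1, other regular languages require a richer architecture. A notion of discovery depth for deep masked transformers would be a natural next step.

## References

- Abbe, Boix-Adserà and Misiakiewicz (2022). The merged-staircase property. arXiv:2202.08658.
- Abbe, Cornacchia and Lotfi (2023). Provable advantage of curriculum learning on parity targets with mixed inputs. arXiv:2306.16921.
- Abbe and Sandon (2020). On the universality of deep learning. NeurIPS.
- Arpe and Mossel (2008). Multiple random oracles are better than one. arXiv:0804.3817.
- Ba, Erdogdu, Suzuki, Wang, Wu and Yang (2022). High-dimensional asymptotics of feature learning. NeurIPS.
- Cornacchia, Mikulincer and Mossel (2025). Low-dimensional functions are efficiently learnable under randomly biased distributions. COLT.
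- Dandi, Krzakala, Loureiro, Pesce and Stephan (2024). How two-layer neural networks learn, one (giant) step at a time. JMLR 25.
- Han and Ghoshdastidar (2026). Training dynamics of transformers on unbounded inputs: attention learning can lag output layer learning. arXiv:2610.20337.
- Hsu (2026). Lower bounds for one-layer transformers that compute parity. arXiv:2605.12171.
- Hu, Zhang, Su, Song and Liu (2025). Minimalist softmax attention provably learns constrained Boolean functions. arXiv:2505.19531.
- Huang, Liang and Yang (2025). How transformers learn regular language recognition. ICML.
- Kearns (1998). Efficient noise-tolerant learning from statistical queries. JACM 45.
- Lovász and Vempala (2007). The geometry of logconcave functions and sampling algorithms. Random Structures & Algorithms 30.
- Owen (1972). Multilinear extensions of games. Management Science 18.
- Rajaraman, Sundaram and Tesfaye (2026). The head complexity of Boolean functions in single-layer attention. arXiv:2609.04046.
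- Shazeer (2019). Fast transformer decoding: one write-head is all you need. arXiv:1911.02150.
- Shi, Wei and Liang (2023). Provable guarantees for neural networks via gradient feature learning. NeurIPS.
- Smolensky (1987). Algebraic methods in the theory of lower bounds for Boolean circuit complexity. STOC.
- Snell, Zhong, Klein and Steinhardt (2021). Approximating how single head attention learns. arXiv:2103.07601.
- Strobl, Merrill, Weiss, Chiang and Angluin (2024). What formal languages can transformers express? A survey. TACL 12.
- Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
- Yang, Kailkhura, Wang and Liang (2024). Training dynamics of transformers to recognize word co-occurrence via gradient flow analysis. NeurIPS.

## A Proofs for the main results

### A.1 Notations and Preliminaries

Write $\ell=\ln d$. The gradients are
$$\frac{\partial\mathcal L}{\partial b}=\mathbb E[f-y],\quad \frac{\partial\mathcal L}{\partial\beta_i^h}=\mathbb E[(f-y)\gamma_i^h],\quad \frac{\partial\mathcal L}{\partial\alpha_i^h}=\mathbb E\big[(f-y)\gamma_i^h(\beta_i^h-\langle\beta^h,\gamma^h\rangle)\big].$$

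The functions $\mathbf 1\{x_V=0\}=\prod_{t\in V}(1-x_t)$, for $V\subseteq U$, form a basis of the functions of $x_U$. We call it the *absence basis*.

Consider a set of $n$ symbols with total count $m$. Put $\nu_i=C_i/m$ for $i$ in the set, with $\nu_i=0$ if $m=0$. The count $m$ is geometric with mean $n\lambda_d$, so each of its values has probability $O(1/n)$. Given $m$, the $m$ symbols are i.i.d. uniform on the set, and $\Lambda$ is Gamma with shape $m+1$ and rate $n+1/\lambda_d$. Since $\mathbb E[\nu_i^2\mid m]\le n^{-2}+(nm)^{-1}$ for $m\ge1$, splitting at $m=n$ gives
$$\mathbb E[\nu_i\mid m]\le\frac1n,\qquad \mathbb E\nu_i^2=O\Big(\frac{\ln(2n)}{n^2}\Big),\qquad \mathbb E(m+1)^{-1/2}=O(n^{-1/2}). \tag{3}$$

We also use the Poisson identity
$$\mathbb E[C_i\,G(C)\mid\Lambda]=\Lambda\,\mathbb E[G(C+e_i)\mid\Lambda]. \tag{4}$$

### A.2 Proof of Proposition 1

The model depends only on symbol frequencies. Under condition 1, so does membership in $L$. Since $L$ is regular, there is $\omega\ge1$ such that the words $i^\omega$ and $i^{2\omega}$ are syntactically equivalent for every symbol $i$. The word $w$ has the same frequencies as $\prod_i i^{\omega C_i(w)}$, which is equivalent to $\prod_{i:C_i(w)>0}i^\omega$. This proves condition 2.

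Conversely, give a head large equal logits and output weight 1 on a set of symbols, and zeros elsewhere. As the logits grow, its output tends to the indicator that the set is present, uniformly on words of length at most $n$. The absence basis gives condition 1. ∎

### A.3 Proof of Proposition 2

**Part 1.** We follow Arpe and Mossel (2008). If $U\ne[k]$, some restriction $F(a,\cdot)$ with $a\in\{0,1\}^U$ is nonconstant. The polynomial $F(a,p,\dots,p)$ has absolute value 1 at $p=0$ and less than 1 at $p=1/2$. Its derivative $\sum_{s\notin U}\partial_sF(a,p,\dots,p)$ is therefore nonzero, so some symbol is visible.

**Part 2.** Let $a$ witness that $s$ is visible from $U=U_j$. By the absence basis,
$$\mathbb E\big[\mathbf 1\{x_U=a\}(1-x_s)\partial_sF(x)\big]=\mathbb E\big[p^{|a|}(1-p)^{|U|-|a|+1}\partial_sF(a,p,\dots,p)\big] \tag{5}$$
is a linear combination of the scores $\phi_s(V)$ with $V\subseteq U$. The integrand on the right is $\sum_{n=1}^kc_n(1-p)^n$, with integers $c_n$ not all zero. Since $\mathbb E(1-p)^n=1/(1+n\lambda)$, the expectation is a nonzero rational function of $\lambda$. Its numerator has integer coefficients and degree at most $k-1$. Excluding these roots for each of the $k$ symbols proves the claim.

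**Part 3.** If $\partial_sF(a,p,\dots,p)$ has a constant nonzero sign on $(0,1)$, then (5) is nonzero for every $\lambda$. This covers monotone functions, with $U=\emptyset$, and the multiplexer.

Set $F_0=-1$ and
$$F_r(x_1,x_2,x')=-1+x_1+x_2-2x_1x_2+(x_1-x_2)F_{r-1}(x').$$
This equals $-1$ if $x_1=x_2$, and $\pm F_{r-1}(x')$ otherwise. On the diagonal, the derivatives in $x'$ vanish. The first two derivatives are $-2p$ and $2(1-p)$ if $r=1$, and $-2p^2$ and $2(1-p)^2$ if $r\ge2$. Hence $U_1=\{1,2\}$, and the sign condition holds. The restrictions to these two variables are constant or $\pm F_{r-1}$, so induction completes the proof. ∎

### A.4 Proof of Theorem 1

We may let the softmax denominators be arbitrary functions.

**Lemma 1 (Approximation on a grid).** *There is an absolute $\varepsilon_*>0$ with the following property. Let $v_1,\dots,v_H$ be real functions on $\{0,1,2\}^m$. Suppose that each of $f_1,\dots,f_m$ is a constant plus $\sum_hv_h(z)\cdot(\text{an affine function of }z)$. If, for uniform $z$,*
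$$\frac1m\sum_i\mathbb E\big(f_i(z)-\mathbf 1\{z_i>0\}\big)^2\le\varepsilon_*,$$
*then $m\le400H$.*

*Proof.* For $t\in\{0,1,2\}$, define
$$\psi(t)=\Big(\sqrt{3/2}\,(t-1),\ \ (1+3t-6\cdot\mathbf 1\{t>0\})/\sqrt2\Big).$$
Its two coordinates are centered and orthonormal, and $\|\psi(t)\|^2=2$ for all $t$. Obtain $\hat\psi_i(z)$ from $\psi(z_i)$ by replacing the indicator with $f_i(z)$. Then $\|\hat\psi_i(z)-\psi(z_i)\|^2=18(f_i(z)-\mathbf 1\{z_i>0\})^2$.

Put $\zeta=10^{-4}$ and $\varepsilon_*=\zeta^3/36$. By Markov's inequality, at least half of all $z$ have at most $\lfloor\zeta m\rfloor$ coordinates with $\|\hat\psi_i(z)-\psi(z_i)\|>\zeta$. There are at most $(e/\zeta)^{\zeta m}$ coordinate sets of that size. By averaging, we can fix one such set, and values on it, with the following result. On the remaining $n\ge m/2$ coordinates, there is a set $\mathcal X\subseteq\{0,1,2\}^n$ of density
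$$\mu\ge\tfrac12(\zeta/e)^{\zeta m}$$
on which all $n$ errors are at most $\zeta$.

Let $a=\lfloor n/10\rfloor$, and consider the $\mathcal X\times\mathcal X$ matrix
$$M(z,z')=\sum_{S\subseteq[n],\,|S|=a}\ \prod_{i\in S}\langle\hat\psi_i(z),\psi(z'_i)\rangle .$$
Each diagonal entry is at least $\binom na1.98^a$. By orthonormality, the sum of $M(z,z')^2$ over all $z'\in\{0,1,2\}^n$ equals
$$3^n\sum_S\prod_{i\in S}\|\hat\psi_i(z)\|^2\le3^n\binom na2.03^a .$$
Therefore
$$\operatorname{rank}M\ge\frac{(\operatorname{tr}M)^2}{\|M\|_F^2}\ge\mu\binom na1.93^a .$$

Each column is a polynomial of degree at most $a$ in $z$ and at most $a$ in $(v_1(z),\dots,v_H(z))$. Hence
$$\operatorname{rank}M\le\binom{n+a}a\binom{H+a}a\le\binom na\Big(\frac{10}9\Big)^a\cdot\Big(\frac32\Big)^a3^H .$$
The last step uses $a\le n/10$ and $\binom{H+a}a(2/3)^a(1/3)^H\le1$.

It follows that $3^H\ge\mu\,1.15^a$. Since $a\ge m/20-1$, we get $H\ln3\ge0.0058m-0.84$, and so $m\le400H$. ∎

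*Proof of the theorem.* Choose a pattern on $[k]\setminus\{s\}$ for which $F=\pm(2x_s-1)$. Let $E$ be the event that this pattern occurs and $\Lambda\in[1,2]$. Then $\mathbb P(E)\ge c_0(k,\lambda)>0$. Put $c=c_0\varepsilon_*/4$.

Suppose that a set $I$ of $m\ge1$ choices of $\sigma(s)$ admits risk below $c$. Rescale the corresponding predictors to $f_i=(1\pm f)/2$. The errors $\mathrm{err}_i=(f_i-\mathbf 1\{C_i>0\})^2$ satisfy $\mathbb E[\mathrm{err}_i\mid E]\le c/(2c_0)=\varepsilon_*/8$.

For $\Lambda\in[1,2]$, the Poisson law gives mass at least $1/8$ to each of $0,1,2$. We can therefore generate the counts by marking each $i\in I$ independently with probability $3/8$, and giving marked symbols uniform counts in $\{0,1,2\}$. For the marked set $J$,
$$\mathbb E\Big[|J|-\varepsilon_*^{-1}\sum_{i\in J}\mathrm{err}_i\ \Big|\ E\Big]\ge\frac m4 .$$
Fix $\Lambda$, $J$ and all counts outside $J$ so that this inequality still holds conditionally. Then $|J|\ge m/4$, and the average error on the grid $\{0,1,2\}^J$ is at most $\varepsilon_*$.

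Apply Lemma 1 with $v_h=1/\sum_lC_le^{\alpha_l^h}$, set to zero on the empty word. It gives $m/4\le400H$. ∎

### A.5 Proof of Theorem 2

For distinct symbols $i,l$, let $\square_{il}G=G(C)-G(C^i)-G(C^l)+G(C^{il})$. A superscript replaces that count by a copy that is independent given $\Lambda$.

**Lemma 2 (Interactions are second order).** *For one head, let $G$ be the vector $\gamma$, or the vector $(\gamma_t(\beta_t-\langle\beta,\gamma\rangle))_t$ with $\|\beta\|_\infty\le1$. Then*
$$\mathbb E\|\square_{il}G\|_1\le80\,(\mathbb E\gamma_i^2+\mathbb E\gamma_l^2).$$

*Proof.* The four count vectors form a rectangle. Let $Z$ be the softmax denominator at its lowest corner, and let $X,Y$ be the increments along its sides. We may assume $X,Y>0$. Put $u=X/(Z+X)$ and $v=Y/(Z+Y)$. We claim that $\|\square_{il}G\|_1\le40uv$.

If $uv>1/2$, the claim follows from $\|G\|_1\le2$. Otherwise $Z>0$. Interpolate the increments by $a\in[0,X]$ and $a'\in[0,Y]$, and put $S=Z+a+a'$. Then
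$$\partial_a\gamma=\frac{e_i-\gamma}S,\qquad\partial_{a'}\gamma=\frac{e_l-\gamma}S,\qquad\partial_a\partial_{a'}\gamma=\frac{2\gamma-e_i-e_l}{S^2}.$$
The product rule gives $\|\partial_a\partial_{a'}G\|_1\le20/S^2$. Its integral over the rectangle is $-20\ln(1-uv)\le40uv$, which proves the claim.

Now $u\le\gamma_i$ at one corner and $v\le\gamma_l$ at another. So $2uv$ is at most the sum of $\gamma_i^2+\gamma_l^2$ over $C,C^i,C^l,C^{il}$. Each of these has the law of $C$. ∎

**The null run.** Fix the learner's random seed. In the null run, requests at $\mathcal A^j$ are answered with $y$ replaced by
$$\bar y_j=\mathbb E[y\mid x_{U_{j+1}},\Lambda]=F(x_{U_{j+1}},p,\dots,p).$$
These answers depend on $\sigma$ only through its restriction to $U_{j+1}$. By induction, $\mathcal A^j$ depends only on its restriction to $U_j$.

Put $\rho=\lfloor d/(100k^2H)\rfloor$. The hypothesis gives $H\le d/\sqrt{C\ell}$, so $\rho\ge d/(200k^2H)$. Call stage $j$ *quiet* if no symbol $\sigma(s)$ with $s\notin U_j$ has one of the $\rho$ largest logits of any head of $\mathcal A^j$. Ties are broken by index.

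Given $\sigma$ on $U_j$, each such symbol is uniform over at least $d/2$ possibilities. Since $R<k$, all stages $j<R$ are quiet except with probability $2k^2H\rho/d\le1/50$. In a quiet stage, at least $\rho$ other symbols have logits as large as that of $\sigma(s)$. Applying (3) to these $\rho+1$ symbols gives
$$\mathbb E(\gamma^h_{\sigma(s)})^2=O(H^2\ell/d^2)\qquad(s\notin U_j). \tag{6}$$

**Null answers are accurate in a quiet stage.** Let $W=[k]\setminus U_j$, and condition on $\Lambda$ and all counts outside $\sigma(W)$. Expand $y-\bar y_j=\sum_{S\subseteq W}\Delta_S$, where $\Delta_S$ is a multiple of $\prod_{s\in S}(x_s-p)$. Inclusion–exclusion gives $|\Delta_S|\le2^{k+1}$.

The terms with $S\subseteq U_{j+1}$ vanish by the definition of $\bar y_j$. For $s\notin U_{j+1}$, the coefficient of $x_s-p$ is $\partial_sF(x_{U_j},p,\dots,p)$, which is zero because $s$ is not visible. Thus only terms with $|S|\ge2$ remain.

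For distinct $s,t\in S$, the term $\Delta_S$ has conditional mean zero in each of $x_s$ and $x_t$. Hence
$$\mathbb E[\Delta_SG]=\mathbb E[\Delta_S\,\square_{\sigma(s)\sigma(t)}G].$$
Lemma 2 and (6) now give
$$\big\|\mathbb E[(y-\bar y_j)G]\big\|_1=O(H^2\ell/d^2) \tag{7}$$
for both choices of $G$, every head and every $\|\beta\|_\infty\le1$. The bias gradient has no error. By homogeneity in $\beta$, all null answers of a quiet stage are $\tau$-accurate when $C$ is large.

**Conclusion.** Let the oracle return the null answer whenever it is $\tau$-accurate, and the true gradient otherwise. If all stages of the null run are quiet, the two runs coincide.

Since $R<r(F)$, there is $s\notin U_R$. In the null run, condition on $\sigma$ outside $s$. This fixes $\mathcal A^R$ and leaves $\sigma(s)$ uniform. By Theorem 1, the optimal risk is below $c$ with probability at most $1600H/(d-k+1)\le1/50$. So with probability at least $0.96$, all stages are quiet and the optimal risk is at least $c$.

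**Gaussian errors.** Add the noise to the null run and treat it as part of the seed. The probability $0.96$ is unchanged. Compare with a hybrid run whose answers are centered at the true gradient in quiet stages, and at the null answer otherwise.

By (7) and the chain rule, the Kullback–Leibler divergence between the runs is $O(NH\cdot H^4\ell^2/(d^4\tau^2))$. For large $C$, Pinsker's inequality bounds their total variation distance by $0.06$. The hybrid run equals the true noisy run as long as its stages are quiet. ∎

### A.6 Proof of Theorem 3

Relabel the alphabet so that $\sigma(s)=s$. Write the initial output weights as $\xi_i^h/\sqrt d$. We first construct limiting keys that do not depend on $d$, and then show that GD follows them.

Define recursively, for $j\ge0$,
$$V_h^j=\{t\in U_j:\langle q_h,\kappa_t\rangle>0\},\qquad \kappa_s=\sum_h\xi_s^h\,\phi_s(V_h^j)\,q_h\quad(s\in U_{j+1}\setminus U_j). \tag{8}$$

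**Lemma 3 (The heads cover all subsets).** *With probability at least $1-\delta$:*

- **(G1)** *for each $h$, the numbers $0,\langle q_h,\kappa_1\rangle,\dots,\langle q_h,\kappa_k\rangle$ are distinct;*
- **(G2)** *every nonempty $V\subseteq[k]$ equals $V_h^{r(F)}$ for some $h$.*

*Proof.* A *box* is a set $\{q:\langle q,u_t\rangle\in[1,2]\text{ for }t\le n\}$, with $0\le n\le k$ and orthonormal $u_t$. Its Gaussian measure is at least $8^{-k}$.

Conditioned on a box, $\langle q,v\rangle$ is log-concave for every unit vector $v$, with variance bounded below by an absolute constant. A log-concave density on $\mathbb R$ is at most the reciprocal of its standard deviation (Lovász and Vempala, 2007). So, for an absolute $c_1>0$, the part of the box where $|\langle q,v\rangle|\ge c_1$ has measure at least $8^{-k}/2$.

These sets are built from at most $2k+2$ halfspaces, and so have VC dimension $\mathsf v=O(Dk\ln(2k))$. We use two standard bounds, each failing with probability at most $\delta/4$ (Vershynin, 2018):

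- Empirical frequencies are uniformly within $O(\sqrt{(\mathsf v+\ln(4/\delta))/H})$ of their means.
- $\|\sum_hq_hq_h^\top\|\le(\sqrt H+\sqrt D+\sqrt{2\ln(4/\delta)})^2$.

For $H\ge C^kD$, they give, simultaneously for all boxes,
$$\tfrac14c_1^28^{-k}H\,I\preceq\sum_{q_h\in\text{box}}q_hq_h^\top\preceq\sum_hq_hq_h^\top\preceq4H\,I. \tag{9}$$

Fix such queries, and number the hidden symbols in order of discovery. Let $P_s$ project onto the span of $\kappa_1,\dots,\kappa_{s-1}$. We prove inductively that
$$\kappa_s\ne0,\qquad\|P_s\kappa_s\|\le\|\kappa_s\|/(4\sqrt k). \tag{10}$$

Suppose that (10) holds for $s\le n$, and let $V\subseteq[n]$. Take the Gram–Schmidt vectors of $\kappa_1,\dots,\kappa_n$ and negate those outside $V$. On the resulting box,
$$|\langle q,P_t\kappa_t\rangle|\le\tfrac12\|\kappa_t\|,\qquad|\langle q,\kappa_t-P_t\kappa_t\rangle|\ge\tfrac34\|\kappa_t\|.$$
Hence, throughout this box, $\langle q,\kappa_t\rangle>0$ exactly for $t\in V$.

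Now let $s\in U_{j+1}\setminus U_j$, and put $\phi=\max_{V\subseteq U_j}|\phi_s(V)|$. This is positive by admissibility. Given the earlier keys, $\kappa_s$ is a centered Gaussian with covariance $\sum_h\phi_s(V_h^j)^2q_hq_h^\top$. Apply (9) to the box of the maximizing $V$. The eigenvalues of this covariance lie between $\frac14c_1^28^{-k}H\phi^2$ and $4H\phi^2$.

Chi-squared tail bounds then give, except with probability $\delta/(2k)$,
$$\frac{\|P_s\kappa_s\|^2}{\|\kappa_s\|^2}=O\Big(\frac{8^k(k+\ln(4k/\delta))}D\Big).$$
This proves (10) when $C$ is large. Property (G2) follows because every box contains a query. Property (G1) holds almost surely because the covariances are nonsingular. ∎

**Setup.** Condition on queries and vectors $\xi_1,\dots,\xi_k$ that satisfy (G1) and (G2). Their law does not depend on $d$, so by Fatou's lemma it suffices to prove conditional success with probability $1-o(1)$. Constants below may depend on them.

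With probability $1-o(1)$, all $|\xi_i^h|\le3\sqrt\ell$ and all $|\sum_{i>k}\xi_i^h|\le\sqrt{d\ell}$. Assume these bounds, and put
$$\varepsilon=\ell^{-3R-3},\qquad\varepsilon_j=\ell^{3j+2}\varepsilon\le1/\ell\quad(0\le j\le R).$$

Stage $j$ consists of the output phase after $j$ attention steps, followed by the next attention step if $j<R$. Within it, write $U=U_j$ and $V_h=V_h^j$. Call $b$ and the weights $\beta_t^h$ with $t\in V_h$ *active*, and collect them in a vector $\theta$. The other output weights are *inactive*. We maintain two invariants.

- **(I1)** $K_t=\ell^2(\kappa_t+o(1))$ for $t\in U$, and $\|K_i\|=O(\varepsilon_j)$ uniformly over $i\notin U$.
- **(I2)** $\theta=O(1)$, and every inactive weight is $\xi_i^h/\sqrt d+O(d^{-0.9})$.

Both hold initially. Active weights remain active in later stages. The only property of the gradient estimates that we use is the following, which $\tau$-accuracy implies.

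- **(E)** Under (I1) and (I2), the errors are $O(\varepsilon)$ on active weights, $O(d^{-0.95})$ on inactive weights, and $O(\varepsilon_0d^{-3/2})$ on attention logits.

**Saturation.** Call a quantity *negligible* if it is $d^{-\omega(1)}$. Call a word *moderate* if $|w|\le\exp(\ell^{3/2})=d^{\sqrt{\ln d}}$. The other words have negligible probability, and $f$ is bounded on them.

By (G1) and (I1), in every head the logit of each $t\in U$ differs from every other logit by $\Omega(\ell^2)$. So $\gamma_t^h(1-\gamma_t^h)$ is negligible on moderate words.

For $t\in V_h$, let $\chi_t^h(x)$ indicate that $t$ is present and maximizes $\langle q_h,\kappa_t\rangle$ among the present symbols of $V_h$. Let $\chi=(1,(\chi_t^h))$, so that $\|\chi\|^2\le H+1$. If no symbol of $V_h$ is present, head $h$ reads only inactive weights. Thus, on every moderate word,
$$f(w)=\langle\theta,\chi(x)\rangle+O(d^{-0.4}). \tag{11}$$

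**Output phase.** If $\beta_i^h$ is inactive, then $\alpha_i^h\le1$, while all symbols outside $U$ have logits at least $-1$. Hence $\gamma_i^h\le e^2\nu_i$ for the set $([d]\setminus U)\cup\{i\}$, and (3) gives $\mathbb E\gamma_i^h=O(1/d)$. By (E), an inactive weight moves by $O(Td^{-0.95})=o(d^{-0.9})$ over the phase.

Let $Q=\mathbb E[\chi\chi^\top]$. By (11) and (E), the active weights follow
$$\theta\leftarrow\theta-\frac{Q\theta-\mathbb E[y\chi]}{H+1}+O(\varepsilon).$$
Without the error term, this is a nonexpansive least-squares iteration. Every pattern $x$ has probability bounded below, so the nonzero eigenvalues of $Q$ are bounded below. The exact iterates therefore stay bounded. After $T$ steps, their prediction is within $e^{-\Omega(T)}$ of $g$, the $L^2$ projection of $F$ onto the span of the coordinates of $\chi$.

By nonexpansiveness, the errors add up to $O(T\varepsilon)=O(\varepsilon_0)=o(1)$. Induction over the steps of the phase therefore preserves (I2), with uniform constants. At its end,
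$$f(w)=g(x)+O(\varepsilon_0)\quad\text{on every moderate word}. \tag{12}$$
The function $g$ depends only on $x_U$. Also, $\mathbf 1\{x_{V_h}=0\}=1-\sum_{t\in V_h}\chi_t^h$ lies in the span, so
$$\mathbb E\big[(F-g)\mathbf 1\{x_{V_h}=0\}\big]=0. \tag{13}$$

**Attention step.** For $t\in U$, we have $|\gamma_t^h(\beta_t^h-\langle\beta^h,\gamma^h\rangle)|\le2\|\beta^h\|_\infty\gamma_t^h(1-\gamma_t^h)$. The true gradient is negligible, and $K_t$ moves by $O(\ell^2\varepsilon_0)=o(\ell^2)$.

Now let $i\notin U$, and fix a head $h$. Define $m$ and $\nu$ for the $d'=d-|U|$ symbols outside $U$, with $\nu_t=0$ for $t\in U$. Put $J=\mathbf 1\{x_{V_h}=0\}$.

On a moderate word, $\gamma_i^h$ is negligible if $J=0$, and zero if $m=0$. Otherwise the symbols of $U$ receive negligible attention, and $\gamma_l^h=\nu_l(1+O(\varepsilon_j))$ for all $l\notin U$. By (I2), (12) and (3),
$$-\sqrt d\,\frac{\partial\mathcal L}{\partial\alpha_i^h}=\xi_i^h\,\mathbb E[J(F-g)\nu_i]+O\big(\mathbb E[\nu_i|\langle\xi^h,\nu\rangle|]\big)+O\Big(\frac{\sqrt\ell\,\varepsilon_j}d\Big). \tag{14}$$

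We first bound the middle term. Given $m\ge1$, exchangeability of the positions shows that
$$\mathbb E[\nu_i|\langle\xi^h,\nu\rangle|\mid m]=\frac1{d'}\,\mathbb E\Big|\frac{\xi_i^h+\xi_{l_2}^h+\dots+\xi_{l_m}^h}m\Big|=O\Big(\frac{\sqrt\ell}d\big(m^{-1/2}+d^{-1/2}\big)\Big),$$
where $l_2,\dots,l_m$ are i.i.d. uniform outside $U$. By (3), the middle term is $O(\sqrt\ell\,d^{-3/2})$.

For the main term, let $y^{+i}$ be the label after inserting $i$. Insertion changes neither $J$ nor $g$, so (4) gives
$$\mathbb E[J(F-g)\nu_i]=\mathbb E\Big[J\,(y^{+i}-g)\,\frac\Lambda{m+1}\Big].$$
Given $m$, the variable $(d'+1/\lambda_d)\Lambda/(m+1)$ has mean 1 and variance $1/(m+1)$. By (3), it is within $O(d^{-1/2})$ of 1 in $L^1$. Using (13), we obtain
$$\mathbb E[J(F-g)\nu_i]=\frac1d\Big(\mathbb E[J(y^{+i}-y)]+O(d^{-1/2})\Big).$$

Write $\phi_i^{(d)}(V_h)$ for the expectation on the right. It is zero for background symbols. For hidden symbols it is the score (2) at $\lambda_d$. If such a symbol is outside $U_{j+1}$, conditioning on $\Lambda$ and $x_U$ shows that its score is exactly zero. If it lies in $U_{j+1}\setminus U$, the score converges to $\phi_i(V_h)$.

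Substitute into (14) and use (E). The step changes $K_i$ by
$$\ell^2\sum_h\xi_i^h\,\phi_i^{(d)}(V_h)\,q_h+O(\ell^{5/2}\varepsilon_j).$$
The error is $O(\varepsilon_{j+1})$. Comparing with (8) proves (I1) for stage $j+1$.

**Last phase.** In stage $R\ge r(F)$ we have $U=[k]$. By (G2), the span of $\chi$ contains the whole absence basis, so $g=F$. Equation (12) gives $|f-y|=O(\varepsilon_0)=o(1/\ell)$ on every moderate word. The other words contribute negligible risk. ∎

### A.7 Proofs of the corollaries

**Corollary 1.** We verify (E). The batch size is $n=\lceil\ell^2\varepsilon^{-4}\rceil$, and words shorter than $\varepsilon d$ are ignored.

Each count is geometric with mean $\lambda_d$. Words with a count above $\ell^2$ therefore have negligible probability, and with probability $1-o(1)$ none is sampled. We may treat their contributions as zero too.

Every remaining word is moderate and has $m\ge\varepsilon d/2$. On it, $\gamma_i^h=O(\ell^2/(\varepsilon d))$ whenever $\beta_i^h$ is inactive. For $i\notin U$, either $\gamma_i^h$ is negligible or $|\beta_i^h-\langle\beta^h,\gamma^h\rangle|=O(\sqrt{\ell/d})$. For $i\in U$, the attention gradient is negligible. The per-word gradients of active weights, inactive weights and logits are thus, respectively,
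$$O(1),\qquad O\Big(\frac{\ell^2}{\varepsilon d}\Big),\qquad O\Big(\frac{\ell^{5/2}}{\varepsilon d^{3/2}}\Big).$$

Each batch is independent of the current parameters. Apply Hoeffding's inequality, with a union bound over $O(d)$ coordinates and $O(\ell^2)$ steps. With probability $1-o(1)$, the sampling errors are at most these three bounds times $O(\sqrt{\ell/n})=O(\varepsilon^2/\sqrt\ell)$. This is within (E).

It remains to bound the bias from ignoring short words. They have probability $O(\varepsilon)$, which handles the active weights. For inactive weights the bias is $O(\mathbb E\gamma_i^h)=O(1/d)$. For $i\notin U$, we have $\gamma_i^h\le e^2\nu_i$, and (3) gives $\mathbb E[\nu_i\mathbf 1\{m<\varepsilon d\}]=O(\varepsilon/d)$. The bias on logits is therefore $O(\sqrt\ell\,\varepsilon d^{-3/2})$. This proves (E). ∎

**Corollary 2.** The dynamics in A.6 use the queries only through (G1) and (G2). With $q_h=e_h$ and $r(F)=1$, the numbers $\langle q_h,\kappa_s\rangle=\xi_s^h\phi_s(\emptyset)$ are independent, centered, nondegenerate Gaussians. So (G1) holds almost surely. The sets $V_h^1$ are independent uniform subsets of $[k]$, so (G2) fails with probability at most $(2^k-1)(1-2^{-k})^H$.

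In stage 0, the only active weight is $b$, and $g=\mathbb Ey$. If $b$ starts at this value, then (12) and (13) hold at initialization, and the first output phase is unnecessary. ∎
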